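\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Beating Node Cooperation by a Constant Factor Takes Exponential Subpacketization in Linear Wireless MapReduce with Instantaneous CSI}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In wireless MapReduce with $K$ nodes and computation load $t=K\gamma$, cooperative zero-forcing speeds up the shuffling phase by a factor $t$ (by $\min\{2t,K\}$ in full duplex) with very few packets. Interference alignment reaches speedups of order $K$, but with enormously many. This work asks what lies between the two. We consider linear schemes without relaying that operate at high SNR over a generic time-varying channel, and that choose the precoder of each slot from the channel of that slot. For every dataset assignment, and with coding across any number of slots, such a scheme with subpacketization $S$ has speedup at most $t+\frac12\log_2(S/\gamma)$ in half duplex and $2t+\frac12\log_2(S/\gamma)$ in full duplex. We also give a scheme in this class that reaches speedup $\eta K$ with $S=2^{O(K)}$, for any fixed $\gamma,\eta\in(0,1)$. For fixed rational $\gamma$, the least subpacketization within the class thus has a sharp threshold: it is bounded if $\eta K$ is at most the zero-forcing speedup, and it is $2^{\Theta(K)}$ otherwise. The converse rests on a rank inequality, proved with a Wronskian, that bounds the joint effect of zero-forcing and alignment.
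\end{abstract}

\section{Introduction}

A MapReduce computation \cite{DG} on $K$ nodes has three phases:
\begin{enumerate}
\item in the \emph{mapping phase}, a dataset of size $F$ is cut into $S$ packets, and each node turns the packets assigned to it into intermediate values,
\item in the \emph{shuffling phase}, each node collects the intermediate values that it needs and has not computed, and
\item in the \emph{reduce phase}, each node combines these values into its output.
\end{enumerate}
The number $S$ is the \emph{subpacketization}. The average number $t=K\gamma$ of nodes that map a packet is the \emph{computation load}.

\subsection{Speedup from coding and node cooperation}
Let $T_c$ be the time needed to send all intermediate values over one interference-free link. The execution time takes the form
\begin{equation}\label{eq:tot}
T_{\rm tot}=T_{\rm map}(\gamma F)+\frac{1-\gamma}{g}\,T_c+T_{\rm red}(F/K),
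\end{equation}
where the \emph{speedup factor} $g$ is the average number of intermediate values delivered at a time.

Coded MapReduce \cite{LMYA} attains $g=t$ with $S=t\binom Kt$, a number that quickly outgrows any dataset. Building on \cite{LE}, Parrinello, Lampiris and Elia \cite{PLE} let groups of $L$ nodes map the same packets and zero-force jointly. Their Group-based Coded MapReduce (GCMR) keeps $g=t$ with only $S=\frac tL\binom{K/L}{t/L}$ packets. For full-duplex nodes, Li, Chen and Wang \cite{LCW} obtained $g=\min\{2t,K\}$ and proved it optimal among \emph{one-shot} linear schemes, in which each value is sent and decoded within a single slot. Small subpacketization for that speedup was obtained in \cite{PNR}.

\subsection{Emergence of interference alignment}
The one-shot limit can be exceeded by coding across slots. Interference alignment \cite{CJ,HND} gives speedups of order $K$ even for constant $t$, in full duplex \cite{BWW} and in half duplex \cite{WHYMB}. Combining alignment with zero-forcing gives further gains \cite{BW}. These results let the number of slots, and with it the number of pieces into which the data is cut, tend to infinity. The scheme of \cite{BWW}, for example, uses at least $2^{K(K-t-1)}$ slots.

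\subsection{Return of the subpacketization bottleneck}
This reopens the question behind \cite{PLE}: \emph{what speedup is possible when the data can be cut into only $S$ pieces?}

The known converses do not answer it. The bound of \cite{LCW} excludes coding across slots, and the information-theoretic bounds of \cite{BWW,WHYMB} do not involve $S$. Alignment over finitely many slots has been studied for the interference channel, where \cite{LO} bounds the gap to $K/2$ degrees of freedom and \cite{SL} treats a single beam per user. That channel has neither cooperation nor side information. In MapReduce, each symbol is held by its own set of nodes, these sets overlap arbitrarily, and each holder can help to send the symbol or can cancel it.

We prove that, for the linear schemes defined next, coding across slots adds at most $\frac12\log_2(S/\gamma)$ to the zero-forcing speedup. We also show that this logarithmic order cannot be lowered in general. To our knowledge, this is the first converse that ties the speedup of multi-slot cooperative shuffling to its subpacketization.

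\subsection{Channel model and class of schemes}\label{sec:model}
Node $k$ computes the $k$th of $K$ outputs, for which it needs an intermediate value $W_s^k$ from every packet $s$. Packet $s$ is mapped by an arbitrary set of $t_s\ge1$ nodes, each of which obtains $W^1_s,\dots,W^K_s$. The load $t=\frac1S\sum_st_s$ satisfies $t<K$ and need not be an integer. A total of $D=S(K-t)$ values must be delivered. The other values are needed by no one else, and we set them to zero.

As in \cite{PLE}, the nodes have one antenna each, the SNR is high, and each value is encoded into one codeword, called a \emph{symbol}. A scheme that cuts each value into $B$ symbols is counted as having $BS$ packets. A \emph{slot} lasts for one symbol, so a shuffle of $n$ slots has delay $\frac n{KS}T_c$ and speedup
\[
g=D/n .
\]

In slot $i$, a set $\mc A_i$ of nodes transmits and a set $\mc B_i$ listens. These sets are disjoint in half duplex and arbitrary in full duplex. We write
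\[
\kappa=1\ \text{(half duplex)},\qquad \kappa=2\ \text{(full duplex)}.
\]
The channel in slot $i$ is $\mb H_i=(h_{kj,i})\in\C^{K\times K}$. It is \emph{generic and time-varying}, meaning that $(\mb H_1,\dots,\mb H_n)$ has a joint density. The diagonal entries play no role, since a node knows its own signal.

We identify a linear combination of symbols with its coefficient vector in $\C^D$. Let $\mc M_k$ and $\mc N_k$ be the coordinate subspaces of the symbols that node $k$ holds and needs, respectively. In an \emph{instantaneous linear scheme}, node $j\in\mc A_i$ sends in slot $i$ a combination
\[
\mb v_{j,i}(\mb H_i)\in\mc M_j ,
\]
where $\mb v_{j,i}$ is any Borel function of the current channel matrix. In particular, nodes do not relay what they hear. Up to noise, node $k\in\mc B_i$ receives
\[
\mb y_{k,i}=\sum_{j\in\mc A_i}h_{kj,i}\,\mb v_{j,i}(\mb H_i).
\]
The shuffle \emph{succeeds} if, for every $k$,
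\begin{equation}\label{eq:dec}
\mc N_k\subseteq\mc M_k+\spn\{\mb y_{k,i}:k\in\mc B_i\}.
\end{equation}
A scheme \emph{achieves} its speedup if it succeeds almost surely.

A symbol may be sent in any number of slots, and the receivers decode all slots jointly with full channel state information (CSI). The class contains the zero-forcing schemes of \cite{PLE,LCW,PNR}. It also contains the alignment schemes of \cite{BWW,BW}, once their auxiliary random coefficients are fixed.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and logarithms are to base $2$. For a map $\mb v$ into a vector space, $\langle\mb v\rangle$ is the span of all its values. Dimensions are over $\C$ unless stated otherwise.

\section{Main results}

Our main result is the following converse.

\begin{theorem}\label{thm:conv}
Consider an instantaneous linear scheme over a generic time-varying channel, with any dataset assignment of load $t=K\gamma$, with subpacketization $S$, and with $n$ slots. If it succeeds with positive probability, then $g\le\kappa t+\frac12\log n$, and
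\begin{equation}\label{eq:main}
g\le\kappa t+\frac12\log\frac S\gamma .
\end{equation}
If all nodes map equally many packets, then $g\le\kappa t+\log S$.
\end{theorem}
\begin{proof}
See Section~\ref{sec:conv}.
\end{proof}

For an illustration, scale the example of \cite{PLE} by ten, to $K=320$ half-duplex nodes with $t=160$. GCMR achieves $g=160$ with $12$ packets. An instantaneous linear scheme with $g=200$ needs $n\ge4^{40}$ slots, and hence more than $10^{24}$ packets.

The next theorem shows what exponential subpacketization can buy.

\begin{theorem}\label{thm:ach}
Let $t,b,c$ be positive integers with $t\le b\le K-c$. Over a generic time-varying channel, a half-duplex instantaneous linear scheme of load $t$ achieves the speedup given by
\begin{equation}\label{eq:gach}
\frac1g=\frac1b+\frac{2(b-t)}{bt(c+1)},
\end{equation}
with subpacketization
\begin{equation}\label{eq:Sach}
S=t\tbinom Kt\tbinom{K-t-1}{c-1}\tbinom{K-t-c}{b-t}\tbinom{2c-1}{c}^{b-t}\le2^{(2c+3)K}.
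\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:scheme}.
\end{proof}

Together, the two theorems locate exactly the point at which the subpacketization bottleneck returns.

\begin{corollary}\label{cor:thr}
Fix a rational $\gamma\in(0,1)$ and a real $\eta\in(0,1)$, and let $K\to\infty$ with $K\gamma$ an integer. Let $S^*$ be the least subpacketization of an instantaneous linear scheme of load $K\gamma$ that achieves $g\ge\eta K$ over a generic time-varying channel. Then
\[
S^*=\begin{cases}O(1),&\eta\le\kappa\gamma,\\ 2^{\Theta(K)},&\eta>\kappa\gamma,\end{cases}
\]
with constants that depend only on $\gamma$ and $\eta$.
\end{corollary}
\begin{proof}
Let $\eta>\kappa\gamma$. Theorem~\ref{thm:conv} gives $S^*\ge\gamma\,4^{(\eta-\kappa\gamma)K}$. For the upper bound, fix $c$ with $\frac2{\gamma(c+1)}<\frac1\eta-1$ and take $b=K-c$ in Theorem~\ref{thm:ach}. For large $K$,
\[
\frac Kg\le\frac K{K-c}+\frac2{\gamma(c+1)}\le\frac1\eta .
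\]

The case $\eta\le\kappa\gamma$ follows from known schemes. Write $\gamma=t'/K'$ in lowest terms and form $K'$ equal groups of nodes. GCMR achieves $g=t$ with $t'\binom{K'}{t'}$ packets.

In full duplex we apply the same grouping to the scheme of \cite{LCW} (see also \cite{PNR}). If $\gamma\le\frac12$, give every set of $t'$ groups $\binom{K'-t'-1}{t'-1}$ packets. Each pair of disjoint such sets gets one slot, in which each side zero-forces $t$ symbols to the other and cancels its own signals. This gives $g=2t$. If $\gamma>\frac12$, give every such set one packet. In each slot, every node is sent one missing symbol, whose $t$ holders null it at the other $K-t-1<t$ nodes that do not hold it. This gives $g=K$.
\end{proof}

It was observed in \cite{PLE} that cooperation lets the execution time fall without limit as nodes are added. The converse shows that the resulting rate of decay, including its constant, is optimal in our class unless $S$ is very large.

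\begin{corollary}\label{cor:time}
Let $T_{\rm map}(\gamma F)=\gamma T_m$ and $T_{\rm red}(F/K)=T_r/K$, with $T_m,T_c,T_r>0$ fixed, and let $K^2\le S_{\max}\le2^{o(\sqrt K)}$. Over a generic time-varying channel, the minimum of \eqref{eq:tot} over all loads and all half-duplex instantaneous linear schemes with $S\le S_{\max}$ is
\[
(2+o(1))\sqrt{T_mT_c/K}.
\]
\end{corollary}
\begin{proof}
If $t\ge K^{3/4}$, the mapping phase alone takes longer. Otherwise $\gamma=o(1)$, and \eqref{eq:main} gives $g\le t+\ell$ with $\ell=\frac12\log(KS_{\max})=o(\sqrt K)$. Hence
\[
T_{\rm tot}\ge\frac{t+\ell}KT_m+\frac{1-o(1)}{t+\ell}T_c-\frac\ell KT_m,
\]
and the arithmetic--geometric mean inequality gives the lower bound.

For the upper bound, it suffices to achieve $g=t$ with $t=\lceil\sqrt{KT_c/T_m}\rceil$. GCMR does so when $t$ divides $K$. In general, let each of the $K$ cyclic intervals of $t$ nodes map $t$ packets, so that $S=Kt$. Each interval arranges the other $K-t\ge t$ nodes in a cycle, and zero-forces in turn to each of the $K-t$ windows of $t$ consecutive nodes.
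\end{proof}

\section{Description of scheme}\label{sec:scheme}

The scheme sends the multicast messages of \cite{LMYA} through the monomial precoders of \cite{CJ}, with one family of precoders per multicast group as in \cite{HND,WHYMB}. As in \cite{OT}, it accepts imperfect alignment in exchange for a shorter block. The length $2^{O(K)}$ comes from two choices: only $c$ nodes transmit at a time, and the monomials have degree $c$ in the coefficients of each unintended receiver.

\subsection{Dataset assignment phase}
Put $f=\binom{2c-1}c^{b-t}$ and
\[
P=tf\tbinom{K-t-1}{c-1}\tbinom{K-t-c}{b-t}.
\]
The dataset is cut into $S=P\binom Kt$ packets $W_{\tau,\sigma}$, where $\tau\subset[K]$, $|\tau|=t$ and $\sigma\in[P]$. Packet $W_{\tau,\sigma}$ goes to the nodes in $\tau$.

\subsection{Map Phase}
Each node in $\tau$ computes $W^k_{\tau,\sigma}$ for all $k\in[K]$ and $\sigma\in[P]$.

\subsection{Shuffle Phase}
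There is one \emph{round} for each ordered pair of disjoint sets $\mc A,\mc B\subset[K]$ with $|\mc A|=c$ and $|\mc B|=b$. In this round $\mc A$ transmits and $\mc B$ listens.

For $\mc Q\subseteq\mc B$ with $|\mc Q|=t$, consider the variables $h_{kj}$ with $k\in\mc B\setminus\mc Q$ and $j\in\mc A$. Let $\Omega_{\mc Q}$ be the set of monomials in these variables that have degree exactly $c$ in each row $k$. Then $|\Omega_{\mc Q}|=f$.

\paragraph{Transmission}
For every $\mc Q$ and $\mu\in\Omega_{\mc Q}$, node $j\in\mc A$ forms the sum of symbols
\[
X_{j,\mc Q,\mu}=\sum_{k\in\mc Q}W^k_{(\mc Q\cup\{j\})\setminus\{k\},\,\sigma},
\]
where each term takes an index $\sigma$ not yet used for its pair $(\tau,k)$.

A pair $(\tau,k)$ with $k\notin\tau$ occurs exactly $P$ times over all rounds. Indeed, there are $t$ choices of $j\in\tau$, each of which determines $\mc Q$. There are then $\binom{K-t-1}{c-1}$ choices of $\mc A$, $\binom{K-t-c}{b-t}$ of $\mc B$, and $f$ of $\mu$. So every needed symbol appears in exactly one sum.

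In each slot $i$ of the round, node $j$ sends
\[
\sum_{\mc Q}\sum_{\mu\in\Omega_{\mc Q}}\mu(\mb H_i)\,X_{j,\mc Q,\mu}.
\]

\paragraph{Decoding}
Node $k\in\mc B$ observes the value at $\mb H_i$ of the polynomial
\begin{equation}\label{eq:rx}
\sum_{j\in\mc A}\sum_{\mc Q}\sum_{\mu\in\Omega_{\mc Q}}X_{j,\mc Q,\mu}\,h_{kj}\,\mu .
\end{equation}
The row degrees of $h_{kj}\mu$ determine $\mc Q$, so different sets $\mc Q$ contribute different monomials. If $k\in\mc Q$, then $\mu$ does not involve row $k$, and the $cf$ monomials $h_{kj}\mu$ are distinct. If $k\notin\mc Q$, the products have degree $c+1$ in row $k$, and the number of distinct ones is
\[
f\tbinom{2c}{c+1}\Big/\tbinom{2c-1}c=\tfrac{2c}{c+1}f .
\]
Thus \eqref{eq:rx} has
\[
n_0=cf\left[\tbinom{b-1}{t-1}+\tfrac2{c+1}\tbinom{b-1}t\right]
\]
monomials, and we let the round last $n_0$ slots.

Distinct monomials are linearly independent functions. The determinant of their values in the $n_0$ slots is therefore a nonzero polynomial in the channel coefficients, and it is almost surely nonzero. So node $k$ recovers every coefficient of \eqref{eq:rx}, including each $X_{j,\mc Q,\mu}$ with $k\in\mc Q$. It holds all terms of such a sum except its own, and subtracts them.

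\subsection{Reduce Phase}
After the last round, node $k$ has $W^k_{\tau,\sigma}$ for all $\tau,\sigma$, and computes its output.

\subsection{Calculation of Shuffling Delay}
A round delivers $bcf\binom{b-1}{t-1}$ symbols in $n_0$ slots. Since $\binom{b-1}t=\frac{b-t}t\binom{b-1}{t-1}$, this gives \eqref{eq:gach}. In \eqref{eq:Sach}, the product of the first three binomials is at most a multinomial coefficient with four parts, and so at most $4^K$. Also $t\le2^K$ and $f\le4^{cK}$. This proves Theorem~\ref{thm:ach}.

\subsection{Example of the scheme}
Let $K=5$, $t=2$, $c=2$ and $b=3$, so that $S=120$. Take the round $\mc A=\{1,2\}$, $\mc B=\{3,4,5\}$. Each transmitter precodes three sums for $\mc Q=\{4,5\}$ with $h_{31}^2$, $h_{31}h_{32}$ and $h_{32}^2$. At node $3$, these six unwanted sums fall on the four cubic monomials in $h_{31},h_{32}$. The twelve sums for $\{3,4\}$ and $\{3,5\}$ arrive on twelve other monomials. Each of the three receivers thus obtains $12$ symbols in $16$ slots, and $g=9/4>t$.

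\section{Proof of the converse}\label{sec:conv}

We prove a statement about arbitrary demands. The model of Section~\ref{sec:model} applies to any collection of $D$ symbols in which symbol $a$ is held by $r_a\ge1$ nodes and is needed by exactly one other node.

\begin{proposition}\label{prop:gen}
If an instantaneous linear scheme with $n$ slots over a generic time-varying channel succeeds with positive probability, then
\[
n\ge\sum_{a=1}^D\frac1{\kappa r_a+\lambda},\qquad\lambda=\tfrac12\log n .
\]
\end{proposition}

The proof has three steps. Lemma~\ref{lem:rank} bounds what zero-forcing and alignment can achieve together in one slot, when the received signals must stay in fixed subspaces as the channel varies. Lemma~\ref{lem:freeze} extracts such subspaces from any successful scheme. Lemma~\ref{lem:count} adds up the slots.

\subsection{A rank inequality}

\begin{lemma}\label{lem:rank}
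Let $\mb v_1,\dots,\mb v_m$ be polynomial maps, in the variables $(h_{kj})_{k\in[b],j\in[m]}$, into a finite-dimensional complex vector space. Put $\mb y_k=\sum_jh_{kj}\mb v_j$, and suppose $\rho=\dim\sum_j\langle\mb v_j\rangle\ge1$. Then
\[
\sum_{j=1}^m\dim\langle\mb v_j\rangle+\sum_{k=1}^b\dim\langle\mb y_k\rangle\ge\rho\left(b+1-\tfrac12\log\rho\right).
\]
\end{lemma}

For $\rho=1$, this says that $b+1$ antennas are needed to null a symbol at $b$ receivers. The logarithm accounts for all that alignment can add.

The proof counts the zeros of a Wronskian, as Guruswami and Kopparty \cite{GK} do for subspace designs. Here the evaluation points are themselves variables, and we must pay for differentiating with respect to them.

\begin{proof}
To each linear functional $\psi$ on $\sum_j\langle\mb v_j\rangle$, associate the vector of polynomials $\mb p=(\psi(\mb v_1),\dots,\psi(\mb v_m))$. This association is injective, so these vectors form a space $\mc P$ of dimension $\rho$. In $\mc P$, the condition $p_j=0$ defines a subspace of dimension
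\[
z_j=\rho-\dim\langle\mb v_j\rangle,
\]
and the condition $\sum_jh_{kj}p_j=0$ defines one of dimension
\[
z_{m+k}=\rho-\dim\langle\mb y_k\rangle.
\]
The lemma is thus equivalent to
\begin{equation}\label{eq:z}
\sum_{l=1}^{m+b}z_l\le\rho(m-1)+\tfrac12\rho\log\rho .
\end{equation}

\emph{Step 1: passing to an interpolation channel.}
Take new variables $x$, $\alpha_1,\dots,\alpha_{m+b}$ and $\xi_{kj}$, and let
\[
\Lambda_j(x)=\prod_{j'\in[m]\setminus\{j\}}\frac{x-\alpha_{j'}}{\alpha_j-\alpha_{j'}}.
\]
The substitution $h_{kj}=\Lambda_j(\alpha_{m+k})+\xi_{kj}$ embeds $\mc P$ in $\C(\alpha)[\xi]^m$.

For a nonzero vector $\mb p$, let $\bar{\mb p}$ be its nonzero homogeneous component of lowest degree in $\xi$. For a subspace $\mc U\subseteq\mc P$, let $\bar{\mc U}$ be the $\C$-span of the $\bar{\mb p}$ with $\mb p\in\mc U\setminus\{0\}$. This space is isomorphic to the direct sum of the successive quotients of $\mc U$, filtered by order of vanishing at $\xi=0$. Hence $\dim\bar{\mc U}=\dim\mc U$.

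If $p_j=0$, then $\bar p_j=0$. If $\sum_jh_{kj}p_j=0$, the terms of lowest degree give $\sum_j\Lambda_j(\alpha_{m+k})\bar p_j=0$.

Now map $\mb q\in\bar{\mc P}$ to $Q(\alpha)\sum_jq_j\Lambda_j(x)$, where $Q\neq0$ is one polynomial that clears all denominators. This map is injective, since the value at $x=\alpha_j$ is $Qq_j$. Its image $\mc F$ is a $\rho$-dimensional space of polynomials in $(x,\alpha,\xi)$, each of degree at most $m-1$ in $x$. By the two preceding paragraphs, for each $l\in[m+b]$ the space $\mc F$ contains a $z_l$-dimensional subspace of multiples of
\[
u_l=\alpha_l-x .
\]

\emph{Step 2: choosing a Wronskian.}
We differentiate in the coordinates $(x,u,\xi)$. In terms of $(x,\alpha,\xi)$, these partial derivatives are $\partial_x+\sum_l\partial_{\alpha_l}$, the $\partial_{\alpha_l}$, and the $\partial_{\xi_{kj}}$. Degree in $x$ will always refer to the coordinates $(x,\alpha,\xi)$, and none of these operators increases it.

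Let $\mb f=(f_1,\dots,f_\rho)$ be a basis of $\mc F$, and consider the rows $\partial^\beta\mb f$ for all multi-indices $\beta$. Their values at the origin give the Taylor coefficients of $\mb f$, so they have rank $\rho$ over the field of rational functions (this is the classical Wronskian criterion, cf.\ \cite{BD}). Scan the multi-indices in graded lexicographic order, and keep $\beta$ if its row is independent of the earlier rows over that field. The set $\Gamma$ of kept indices has size $\rho$, and
\[
\Delta=\det\big(\partial^\beta f_\nu\big)_{\beta\in\Gamma,\,\nu\in[\rho]}
\]
is a nonzero polynomial of degree at most $\rho(m-1)$ in $x$.

If $\beta$ is discarded, differentiating its dependence relation shows that $\beta+\mb e$ is discarded too, for every unit vector $\mb e$. So $\Gamma$ is closed under decreasing a positive coordinate.

Let $e_l$ be the number of $\beta\in\Gamma$ that involve a derivative in $u_l$. Lowering that coordinate by one gives an edge of the integer lattice with both ends in $\Gamma$, and distinct pairs $(\beta,l)$ give distinct edges. Therefore
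\begin{equation}\label{eq:iso}
\sum_le_l\le\tfrac12\rho\log\rho ,
\end{equation}
because $\rho$ lattice points span at most $\frac12\rho\log\rho$ edges.

This standard bound (cf.\ \cite{Hart}) follows by induction. Cut the points by an axis-perpendicular hyperplane into nonempty parts of sizes $\rho_1\le\rho_2$. At most $\rho_1$ edges cross the cut. Moreover
\[
\rho_1\log\rho_1+\rho_2\log\rho_2+2\rho_1\le\rho\log\rho,
\]
since the binary entropy of $\rho_1/\rho$ is at least $2\rho_1/\rho$.

\emph{Step 3: counting zeros.}
Fix $l$. A change of basis of $\mc F$ multiplies $\Delta$ by a nonzero constant, so we may assume that $z_l$ of the $f_\nu$ are multiples of $u_l$. In these $z_l$ columns, every entry is a multiple of $u_l$, except possibly in the $e_l$ rows that differentiate in $u_l$. Each term of the determinant thus has at least $z_l-e_l$ factors $u_l$.

The $u_l$ are pairwise coprime and have degree one in $x$. Hence $\sum_l(z_l-e_l)\le\rho(m-1)$, which together with \eqref{eq:iso} proves \eqref{eq:z}.
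\end{proof}

\subsection{Freezing the receive spaces}
From here on we fix a scheme as in Proposition~\ref{prop:gen}. The next lemma is the only place where we use the assumptions on the fading and on the CSI.

\begin{lemma}\label{lem:freeze}
There are sets $J_k\subseteq\{i:k\in\mc B_i\}$ and subspaces $\mc R_k\subseteq\C^D$, for $k\in[K]$, with the following property. Put $\mc K_i=\{k:i\in J_k\}$. There are polynomial maps $\tilde{\mb v}_{j,i}$, for $i\in[n]$ and $j\in\mc A_i$, in the variables $(h_{kj})_{k\in\mc K_i,j\in\mc A_i}$, such that with $\tilde{\mb y}_{k,i}=\sum_{j\in\mc A_i}h_{kj}\tilde{\mb v}_{j,i}$:
\begin{enumerate}
\item[(a)] $\langle\tilde{\mb v}_{j,i}\rangle\subseteq\mc M_j$ for $j\in\mc A_i$, and $\langle\tilde{\mb y}_{k,i}\rangle\subseteq\mc R_k$ for $k\in\mc K_i$;
\item[(b)] $\mc R_k$ contains $\mc N_k$, and is spanned by $\mc M_k$ together with one value of each map $\tilde{\mb y}_{k,i}$, $i\in J_k$.
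\end{enumerate}
\end{lemma}

\begin{proof}
For any candidate family $(J_k)$ and any slot $i$, let
\[
\mc R_k^{(i)}=\mc M_k+\mc N_k+\spn\{\mb y_{k,i'}:i'\in J_k\setminus\{i\}\}.
\]
This space does not depend on $\mb H_i$, because the precoders of the other slots do not. For a matrix $\mb H$, define the linear map
\[
\Phi_i(\mb H):\prod_{j\in\mc A_i}\mc M_j\to\prod_{k\in\mc K_i}\C^D/\mc R_k^{(i)}
\]
that sends $(\mb v_j)_j$ to $(\sum_jh_{kj}\mb v_j)_k$.

Once the channels of the other slots are fixed, the entries of $\Phi_i(\mb H)$ are linear in $\mb H$. Its rank therefore takes its maximum value outside a null set of matrices $\mb H$. There are finitely many families and slots. By Fubini's theorem and the joint density, almost surely $\Phi_i(\mb H_i)$ has this maximum rank for all families and all slots. Fix a channel realization for which this holds and the shuffle succeeds.

Choose $J_k$ to be a minimal set of slots that suffices in \eqref{eq:dec}, and let
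\[
\mc R_k=\mc M_k+\spn\{\mb y_{k,i}:i\in J_k\}\supseteq\mc N_k .
\]
Let $i\in J_k$. By minimality, $\mb y_{k,i}$ has a nonzero coefficient in the expression of some vector of $\mc N_k$. Solving for $\mb y_{k,i}$ shows that $\mb y_{k,i}\in\mc R_k^{(i)}$, and so
\[
\mc R_k^{(i)}=\mc R_k\qquad\text{for all }i\in J_k .
\]
In particular, the actual precoder $(\mb v_{j,i}(\mb H_i))_j$ lies in the kernel of $\Phi_i(\mb H_i)$.

Take a minor $\delta(\mb H)$ of $\Phi_i(\mb H)$ whose size is the maximum rank and for which $\delta(\mb H_i)\ne0$ (take $\delta=1$ if that rank is zero). Keep the unknowns outside this minor at their actual values, and solve for the others by Cramer's rule. Since the rank is maximal, the result lies in the kernel of $\Phi_i(\mb H)$ whenever $\delta(\mb H)\ne0$.

Multiplying by $\delta(\mb H)/\delta(\mb H_i)$ gives polynomial maps $\tilde{\mb v}_{j,i}$. They lie in the kernel identically, which is (a). They agree with the actual precoder at $\mb H_i$, which gives (b).
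\end{proof}

\subsection{Adding up the slots}
Let $b_i=|\mc K_i|$ and $\mc X_i=\sum_{j\in\mc A_i}\langle\tilde{\mb v}_{j,i}\rangle$. The space $\mc X_i$ contains all values of the maps $\tilde{\mb y}_{k,i}$. Number the symbols so that $r_1\le\dots\le r_D$.

Form an $n\times D$ matrix $\mb X$ with rows $\mb x_i\in\mc X_i$ such that, for every $d$, the first $d$ columns have the largest possible rank. A generic choice of rows does this. Let $\Pi$ be the set of \emph{pivots}, that is, of columns not in the span of the earlier columns. Then $|\Pi|\le n$.

\begin{lemma}\label{lem:count}
For every $d\in[D]$,
\[
d\le\sum_{a\in\Pi,\ a\le d}(\kappa r_a+\lambda).
\]
\end{lemma}

\begin{proof}
Deleting all coordinates beyond $d$ preserves (a), (b) and the maximality of the rank of $\mb X$, and these are the only properties we use. So we may assume $d=D$. Put $\theta=\sum_{a\in\Pi}r_a$.

Rado's theorem in its defect form \cite{Rado,Perfect} states that the largest rank of vectors $\mb x_i\in\mc X_i$, $i\in[n]$, equals
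\[
\min_{I\subseteq[n]}\Big(|I|+\dim\sum_{i\notin I}\mc X_i\Big).
\]
Take a minimizing $I$ and let $\mc G=\sum_{i\notin I}\mc X_i$, so that
\begin{equation}\label{eq:rado}
|\Pi|=|I|+\dim\mc G .
\end{equation}
The row space of $\mb X$ lies in $\mc G+\spn\{\mb x_i:i\in I\}$. By \eqref{eq:rado} the two spaces are equal, and the $\mb x_i$ with $i\in I$ are independent modulo $\mc G$.

Let $\pi:\C^D\to\C^\Pi$ keep the pivot coordinates. It is bijective on the row space of $\mb X$. Let $\phi$ be $\pi$ followed by the quotient map onto $\mc E=\C^\Pi/\pi\mc G$. Then $\{\phi\mb x_i:i\in I\}$ is a basis of $\mc E$. We bound $\sum_k\dim\phi\mc R_k$ from both sides.

\emph{Upper bound.}
By (b),
\[
\dim(\mc R_k+\mc G)\le\dim(\mc M_k+\mc G)+|J_k\cap I| .
\]
Let $\nu_k$ be the number of pivots that node $k$ holds or needs. The space $\mc R_k$ contains $\dim\mc M_k+\dim\mc N_k-\nu_k$ coordinate vectors that $\pi$ sends to zero. Since $\dim\phi\mc R_k=\dim\pi(\mc R_k+\mc G)-\dim\mc G$, we obtain
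\[
\dim\phi\mc R_k\le|J_k\cap I|+\nu_k-\dim\mc N_k-\dim(\mc M_k\cap\mc G).
\]
Now sum over $k$. We have $\sum_k|J_k\cap I|=\sum_{i\in I}b_i$, $\sum_k\nu_k=\theta+|\Pi|$ and $\sum_k\dim\mc N_k=D$. By (a), $\mc G$ is spanned by the spaces $\mc M_k\cap\mc G$, so their dimensions add up to at least $\dim\mc G$. With \eqref{eq:rado}, this gives
\begin{equation}\label{eq:up}
\sum_k\dim\phi\mc R_k\le\sum_{i\in I}(b_i+1)+\theta-D .
\end{equation}

\emph{Lower bound.}
Renumber the slots so that $I=[n']$ and $b_1\ge\dots\ge b_{n'}$. Let $\mc E_0=0$, $\mc E_i=\phi(\mc X_1+\dots+\mc X_i)$ and $\rho_i=\dim(\mc E_i/\mc E_{i-1})$. Then $\rho_1+\dots+\rho_i\ge i$, with equality at $i=n'$, where $\mc E_{n'}=\mc E$. Since $b_i$ is nonincreasing, summation by parts gives
\begin{equation}\label{eq:abel}
\sum_{i\in I}\rho_i(b_i+1-\lambda)\ge\sum_{i\in I}(b_i+1-\lambda).
\end{equation}

For a subspace $\mc U\subseteq\mc E$, let $d_i(\mc U)$ be the dimension of the image of $\mc U\cap\mc E_i$ in $\mc E_i/\mc E_{i-1}$. This is monotone in $\mc U$, and $\sum_{i\in I}d_i(\mc U)=\dim\mc U$.

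Apply Lemma~\ref{lem:rank} to the maps $\phi\tilde{\mb v}_{j,i}$ taken modulo $\mc E_{i-1}$. Their values span $\mc E_i/\mc E_{i-1}$. By (a), and since $\rho_i\le n$,
\begin{equation}\label{eq:slot}
\sum_{j\in\mc A_i}d_i(\phi\mc M_j)+\sum_{k\in\mc K_i}d_i(\phi\mc R_k)\ge\rho_i(b_i+1-\lambda).
\end{equation}
This also holds trivially when $\rho_i=0$.

In half duplex, $\mc A_i$ and $\mc K_i$ are disjoint. As $\mc M_j\subseteq\mc R_j$, the left side of \eqref{eq:slot} is then at most $\sum_{k\in[K]}d_i(\phi\mc R_k)$. In full duplex, we bound the first sum separately: over all $i$, it totals at most $\sum_j\dim\pi\mc M_j=\theta$. In both cases, summing \eqref{eq:slot} over $i\in I$ and using \eqref{eq:abel} gives
\begin{equation}\label{eq:low}
(\kappa-1)\theta+\sum_k\dim\phi\mc R_k\ge\sum_{i\in I}(b_i+1-\lambda).
\end{equation}
Comparing \eqref{eq:up} and \eqref{eq:low} yields $D\le\kappa\theta+\lambda|I|\le\kappa\theta+\lambda|\Pi|$.
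\end{proof}

\subsection{Calculation of the speedup bound}

\begin{proof}[Proof of Proposition~\ref{prop:gen}]
The weights $w_a=1/(\kappa r_a+\lambda)$ are positive and nonincreasing. By Lemma~\ref{lem:count}, the sequence $\mb 1[a\in\Pi]/w_a-1$ has nonnegative partial sums. Summation by parts against $w_a$ gives $\sum_aw_a\le|\Pi|\le n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Packet $s$ gives rise to $K-t_s$ needed symbols, each with $t_s$ holders. The function $u\mapsto(K-u)/(\kappa u+\lambda)$ is convex for $u>0$. Hence
\[
n\ge\sum_{s=1}^S\frac{K-t_s}{\kappa t_s+\lambda}\ge\frac{S(K-t)}{\kappa t+\lambda}=\frac D{\kappa t+\lambda},
\]
that is, $g\le\kappa t+\frac12\log n$.

If $g<t$, then \eqref{eq:main} is trivial. Otherwise $n=D/g\le SK/t=S/\gamma$, and \eqref{eq:main} follows. Finally, if all nodes map equally many packets, that number is $\gamma S\ge1$, so $S/\gamma\le S^2$.
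\end{proof}

\subsection{Extension to scheduling and to other networks}
The converse needs success only with positive probability. It therefore still holds if a controller, knowing all past and future channels, selects among countably many instantaneous linear schemes with the same assignment and the same $n$. One of these must itself succeed with positive probability. This covers opportunistic scheduling, and precoders that combine exact current CSI with CSI of any fixed finite precision about the other slots.

Proposition~\ref{prop:gen} also applies when transmitters and receivers are separate nodes. Over a generic time-varying interference or X channel in which each message is known to at most $M$ transmitters, an instantaneous linear scheme delivers at most $M+\frac12\log n$ symbols per slot, however many users there are.

\section{Conclusion}

Among instantaneous linear schemes over generic time-varying channels, the speedup $t$ of GCMR is the half-duplex optimum up to an additive $\frac12\log(S/\gamma)$. For fixed $\gamma$, exceeding it by any constant factor requires $2^{\Omega(K)}$ packets, which is the exponential order that node grouping was introduced to avoid. At that same order, any fixed fraction below one of the interference-free speedup $K$ becomes achievable.

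\subsection{Scope of the converse}
The converse is not a bound on all codes. It does not cover nonlinear signaling, relaying, or precoders that use the exact channels of other slots. It also does not cover schemes that rely on the channel staying the same across slots, as it may in static or wired networks. For linear schemes of these kinds, Lemma~\ref{lem:freeze} is the step that fails, and we make no claim about them.

\subsection{Remaining gaps in the tradeoff}
Corollary~\ref{cor:thr} determines the threshold exactly, but it determines $\log S^*$ above the threshold only up to a factor that depends on $\gamma$ and $\eta$. This factor grows as $\gamma\to0$. If $t\to\infty$ with $t=o(K)$, the two theorems place the least $\log S$ for speedup $K/2$ between $\Omega(K)$ and $O(K^2/t)$, and we leave this gap open.

\end{document}
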